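\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Thin}{\textsc{Thin}}
\newcommand{\Coin}{\textsc{Coin}}
\newcommand{\Pick}{\textsc{Pick}}
\newcommand{\Split}{\textsc{Split}}
\newcommand{\Chain}{\textsc{Chain}}

\begin{document}

\title{An Optimal Precise Reduction for Weighted Sampling Without Replacement from Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Braverman, Ostrovsky and Vorsanger (IPL 2015) reduced weighted $k$-sampling without replacement from a stream of $n$ elements to the sampling of one element. Their reduction, Cascade Sampling, is precise: it calls the unit sampler as a black box and does no arithmetic on weights. It takes $O(nk)$ time, and they asked whether $O(n\log k)$ is possible.

We show that it is, and that this bound is optimal. Our reduction, Scatter Sampling, makes one pass, keeps $O(k)$ unit samplers, and outputs an exact sample in $O(n\log k)$ expected time. Every precise reduction needs $\Omega(n\log k)$ expected calls to the black box, even with unlimited memory.
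\end{abstract}

\section{Introduction}

A \emph{weighted random sample} is one of the most common summaries of a data stream (see e.g.\ \cite{joins,ck,es}). When a few elements carry most of the weight, a sample \emph{with replacement} consists mostly of repetitions of those elements. One therefore prefers to sample \emph{without replacement}, drawing each element in proportion to its weight from those not yet drawn.

The usual streaming method, due to Efraimidis and Spirakis \cite{es}, computes a real-valued random key from every weight. Braverman, Ostrovsky and Vorsanger \cite{bov} showed that such computations can be avoided. Their Cascade Sampling passes each element through a sequence of $k$ black boxes, each of which samples a single element. The result is exact whenever the black box is, at the price of $k$ calls per element. They close by asking whether the total running time can be lowered from $O(nk)$ to $O(n\log k)$. In this paper we determine the expected cost of such reductions: it is $\Theta(n\log k)$.

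\subsection{Related Work}

Vitter \cite{vitter} studied uniform reservoir sampling. Chaudhuri, Motwani and Narasayya \cite{joins} gave a weighted sampler with replacement and discussed conversions between kinds of samples. The simplest conversion repeats until $k$ distinct elements appear, and its cost is unbounded for skewed weights.

Fast algorithms are known when one may compute with the weights. These include the key-based methods of \cite{ck,es} and their parallel and distributed versions by H\"ubschle-Schneider and Sanders \cite{hs} and by Jayaram, Sharma, Tirthapura and Woodruff \cite{jstw}. The last paper generates its keys only to the precision it needs. Meligrana and Fazzone \cite{mf} speed up sampling with replacement by skipping, and Hafner and Meligrana \cite{hm} sample exactly from stored weights by working on their binary representations. None of these is a black-box reduction, and we do not claim to be faster than they are. Fotakis, Kalavasis and Tzamos \cite{fkt} draw one exact sample from unknown weights using the outcomes of random pairwise contests, with no restriction on memory. Among precise streaming reductions, the $O(nk)$ bound of \cite{bov} is, to our knowledge, the best known.

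We borrow several tools. Withholding heavy elements from a sampler is used in \cite{jstw}. Lemma~\ref{lem:thin} is a variant of Huber's random-walk Bernoulli factories \cite{huber1,huber2}, and we twice use the two-coin loop of \cite{glr,huber2}. Our Markov chain is a conditional resampling step \cite{adh} in which one weight is replaced by an unbiased estimate \cite{ar}. We sample its stationary law with the multigamma coupler \cite{hr,mg}, which Lee, Doucet and {\L}atuszy\'nski \cite{ldl} combined with Bernoulli factories and resampling kernels. Our lower bounds compare the order of vanishing of the probability of one execution with that of its output. This idea is in the spirit of Keane and O'Brien \cite{ko}, and it is applied to a different sampling problem in \cite{powering}.

\subsection{Results}

Let $\Lambda$ be a unit sampler with space $g$ and time $h$ per operation. Cascade Sampling uses $O(kg)$ space and $O(nkh)$ time. We give a precise one-pass reduction with $O(kg)$ space and $O(nh\log k)$ expected time, for all positive weights and all arrival orders (Theorem~\ref{thm:main}). While the stream is being read, an element costs only $O(1)$ expected calls to $\Lambda$. The remaining work is done after the pass.

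Cascade Sampling implicitly assumes that the sample of $\Lambda$ can change only to the newest element. For such $\Lambda$ our space bound holds in every execution. Our reduction also works for every other $\Lambda$, and then the space bound holds in expectation and with probability at least $1-e^{-k/4}$.

We prove that every precise reduction makes $\Omega(n\log k)$ expected calls on some input (Theorem~\ref{thm:lower}). Unlike Cascade Sampling, our algorithm produces its sample only at the end, and its time bound is an expectation. Both differences are necessary. On long streams, a precise reduction that reports a sample after every arrival needs $\Omega(nk)$ expected calls, and no worst-case bound below $\Omega(nk)$ is possible (Theorem~\ref{thm:variants}). The same theorem shows that sampling \emph{with} replacement needs $\Omega(nk)$ calls, so in this model it is the harder of the two problems.

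\subsection{Intuition}

We store the $O(k)$ heaviest elements and scatter every other element to $O(1)$ random instances of $\Lambda$. Each instance sees about a $1/k$ fraction of the stream, so its sample is biased. However, if we add one correctly distributed element to its input, then its sample is correctly distributed too. An instance thus implements one step of a Markov chain with the right stationary law. The stored elements prevent any light element from dominating, and this lets the chain forget its past with probability $1/8$ in each step. A geometric number of steps gives an exact sample. We can draw that number before the stream begins, so we know how many instances to prepare.

The stored elements must also enter each instance at a $1/k$ scale, although we cannot divide weights. We represent them by a random number of copies of the lightest stored element. Generating this number takes many samples from the stored set. One such sample can be expensive, but a potential argument bounds the amortized cost by $O(\log k)$.

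\section{Definitions}

The stream is $D=p_1,\dots,p_n$, with weights $w(p_i)>0$, and $2\le k\le n$. We write $w(S)$ for the total weight of a set or multiset $S$.

\begin{definition}
A \emph{\textbf{unit sample}} from $S$ equals each $a\in S$ with probability $w(a)/w(S)$. A sequence $X_1,\dots,X_k$ is a \emph{\textbf{$k$-sample without replacement}} from $S$ if each $X_i$, given its predecessors, is a unit sample from $S\setminus\{X_1,\dots,X_{i-1}\}$.
\end{definition}

In the analysis we use the following standard description \cite{es}. Give each element $a$ an independent exponential clock of rate $w(a)$. The first $k$ elements to ring, in order, form a $k$-sample without replacement.

\begin{definition}
A \emph{\textbf{unit sampler}} $\Lambda$ is an algorithm whose instances can be created, fed a record (a label with a weight), and read. After any fixed nonempty sequence of records, reading returns a unit sample of them. Instances are independent. Each uses space at most $g\ge1$ and time at most $h\ge1$ per operation. We call $\Lambda$ \emph{\textbf{stable}} if its sample after a feed is always its previous sample or the record just fed.
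\end{definition}

The standard example is the sampler WR2 of \cite{joins}, which is stable. It keeps the total weight $W$ of all records fed, including the new record $e$. With fresh randomness it \emph{accepts} $e$ as its sample with probability $w(e)/W$, and otherwise \emph{rejects} it.

\begin{definition}\label{def:precise}
A reduction to unit sampling is \emph{\textbf{precise}} if it accesses weights in only two ways: by comparing the weights of two elements, and by feeding an instance of $\Lambda$ a record that carries the unchanged weight of an element. For every $\Lambda$ and every input, it must halt with probability one and its output must have exactly the required law.
\end{definition}

This spells out the condition of \cite{bov} that only comparisons are used outside the black box. We state resource bounds separately, and we use the same term for reductions that are correct only for stable $\Lambda$. An element may be fed several times, under any labels.

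For bookkeeping we use pointers, integer counters and fair bits. A fair bit can be obtained from $\Lambda$ by feeding it two copies of one element. A register holds an element, a pointer or a counter, and our counters are polynomially bounded in $n$ and the elapsed time. For counters $a\le c$, a coin of bias $a/c$ takes $O(1)$ expected time, by comparing fair bits with the binary expansion of $a/c$. A uniform index in $\{1,\dots,m\}$ takes $O(\log 2m)$ expected time. Nothing is ever rounded.

We use the main theorem of \cite{bov} once, in the following form: for stable $\Lambda$, Cascade Sampling outputs a $k$-sample without replacement using $O(kg)$ space and $O(kh)$ time per element.

\section{Scatter Sampling}

In this section we show how to draw one element of the sample. Every instance of $\Lambda$ is read at most once, after its last feed. Its input is therefore independent of its own randomness.

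\subsection{The Ratio of Two Weights}

\begin{lemma}\label{lem:thin}
There is a procedure $\Thin(a,b)$ that, whenever $w(a)\le w(b)$, returns heads with probability $w(a)/(2w(b))$ in $O(h)$ expected time.
\end{lemma}
\begin{proof}
Let $r=w(a)/w(b)$ and $\alpha_j=j/(j+1)$. Start with $i=j=1$ and repeat the following steps.
\begin{enumerate}
\item Draw unit samples from $\{a,b\}$ with fresh instances until either the sample is $b$, or it is $a$ and a coin of bias $\alpha_j$ shows heads. Increase $i$ by one in the first case and decrease it by one in the second.
\item If $i=0$, return heads.
\item If $i=(j+1)^2$, flip $i$ coins of bias $1-1/i$. If all show heads, increase $j$ by one. Otherwise return tails.
\end{enumerate}
With $s=\alpha_jr\le1$, step 1 decreases $i$ with probability $s/(1+s)$, so it preserves the expectation of $s^i$. Step 3 continues with probability $(\alpha_j/\alpha_{j+1})^i$. Hence $(\alpha_jr)^i$, set to zero when tails is returned, is a martingale in $[0,1]$. It starts at $r/2$ and equals one when heads is returned.

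Step 1 takes $O(h)$ expected time and raises $i^2$ by at least one in expectation. So it is executed at most $(j+1)^4$ times in expectation for each value of $j$ that is reached. That value is reached with probability at most $e^{-(j-1)}$. The expected time is therefore $O(h)$, and optional stopping gives the probability $r/2$. \qed
\end{proof}

\subsection{Sampling from a Sorted Set}

Let $H=\{x_1,\dots,x_m\}$ be stored in sorted order, with weights $w_1\ge\dots\ge w_m$ and total weight $\Gamma$. We keep $H$ in a linked list with pointers to the ranks $1,2,4,\dots$, and in a balanced tree with subtree sizes. Access by rank and deletion take $O(\log 2m)$ time, since a deletion moves each pointer by at most one place. For $d<m$ put
\[
\Gamma_{\le d}=\sum_{r\le d}w_r,\qquad \Gamma_{>d}=\sum_{r>d}w_r,\qquad
\Psi_d(H)=\frac{\Gamma_{\le d}\,\Gamma_{>d}}{\Gamma\, d\,w_d},
\]
and let $\Psi_d(H)=0$ for $d\ge m$. Define
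\[
\kappa(H)=\log_2(2m)+\sum_{d=1,2,4,\dots}\Psi_d(H).
\]

\begin{lemma}\label{lem:pick}
There is a procedure $\Pick(H)$ that returns a unit sample from $H$, with its rank, in $O(h\kappa(H))$ expected time.
\end{lemma}
\begin{proof}
For $0\le j\le \ell=\lfloor\log_2m\rfloor$ let $u_j=2^jw_{2^j}$, $U_j=u_j+\dots+u_\ell$ and $c_j=u_j/U_j$. For $j\ge1$, the number $u_j$ is at most twice the total weight of the ranks in $(2^{j-1},2^j]$. Hence, for $d=2^l\le m$,
\begin{equation}\label{eq:dyadic}
u_0+\dots+u_l\le2\Gamma_{\le d},\qquad U_l\le u_l+2\Gamma_{>d},\qquad U_0\le2\Gamma,
\end{equation}
where $\Gamma_{\le m}=\Gamma$ and $\Gamma_{>m}=0$.

We first build a procedure $\Coin(j)$ of bias $c_j$. $\Coin(\ell)$ returns heads. For $j<\ell$, $\Coin(j)$ repeats the following. It feeds a fresh instance one copy of $x_{2^j}$ and two copies of $x_{2^{j+1}}$. If the sample is one of the latter two, it returns tails. Otherwise it calls $\Coin(j+1)$, and returns heads if that call does.

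By downward induction, an iteration returns heads with probability $u_jc_{j+1}/(u_j+u_{j+1})$. It returns some answer with probability
\[
\frac{u_{j+1}+u_jc_{j+1}}{u_j+u_{j+1}}=\frac{c_{j+1}U_j}{u_j+u_{j+1}}.
\]
So the bias is $c_j$, and the expected number of direct calls to $\Coin(j+1)$ is $u_j/(c_{j+1}U_j)=c_j/c_{j+1}$. These ratios telescope: the recursion tree of $\Coin(j)$ has expected size $c_j\sum_{l\ge j}1/c_l$. The time is $O(h)$ times the size of the tree.

An \emph{attempt} of $\Pick$ calls $\Coin(0),\Coin(1),\dots$ until some $\Coin(j)$ returns heads, which selects $j$ with probability $u_j/U_0$. It then draws an integer $r$ uniformly from $[2^j,2^{j+1})$. It returns $x_r$ if $r\le m$ and $\Thin(x_r,x_{2^j})$ gives heads. Otherwise a new attempt begins. An attempt returns $x_r$ with probability $w_r/(2U_0)$. Thus the output is a unit sample, and the expected number of attempts is $2U_0/\Gamma\le4$.

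An attempt calls $\Coin(j)$ directly with probability $U_j/U_0$. By Wald's identity and (\ref{eq:dyadic}), the expected total size of all recursion trees is
\[
\frac{2U_0}{\Gamma}\sum_{j}\frac{u_j}{U_0}\sum_{l\ge j}\frac1{c_l}
=\frac2\Gamma\sum_{l=0}^{\ell}(u_0+\dots+u_l)\frac{U_l}{u_l}
\le\sum_{l=0}^{\ell}\bigl(4+8\Psi_{2^l}(H)\bigr).
\]
The rest of an attempt takes $O(h+\log 2m)$ expected time. \qed
\end{proof}

The cost $\kappa(H)$ can be of order $m$, but it cannot stay large when sampled elements are deleted. Define the potential
\[
\Phi_d(H)=\frac{\Gamma_{>d}}{d}\sum_{r\le d}\frac1{w_r}
\]
for $d<m$, and $\Phi_d(H)=0$ otherwise. Since the weights are sorted, $0\le\Phi_d(H)\le m$.

\begin{lemma}\label{lem:potential}
If $H'$ is obtained by deleting a unit sample from $H$, then
\[
\Psi_d(H)\le2+\E\,\Phi_d(H')-\Phi_d(H).
\]
\end{lemma}
\begin{proof}
We may assume $d<m$. Let $I=\frac1d\sum_{r\le d}1/w_r$, so that $\Phi_d(H)=I\,\Gamma_{>d}$. Deleting a rank $r>d$ lowers the potential by $Iw_r\le1$. Deleting a rank $r\le d$ replaces $I$ by
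\[
I'=I+\frac1d\Bigl(\frac1{w_{d+1}}-\frac1{w_r}\Bigr)\le\frac1{w_{d+1}},
\]
and the new potential is $I'(\Gamma_{>d}-w_{d+1})\ge I'\,\Gamma_{>d}-1$. The expected change is therefore at least
\[
-1+\frac{\Gamma_{>d}}{d}\sum_{r\le d}\frac{w_r}{\Gamma}\Bigl(\frac1{w_{d+1}}-\frac1{w_r}\Bigr)
=-1+\frac{\Gamma_{\le d}\,\Gamma_{>d}}{\Gamma\,d\,w_{d+1}}-\frac{\Gamma_{>d}}{\Gamma}.
\]
This is at least $\Psi_d(H)-2$. \qed
\end{proof}

\subsection{An Exact Sample from Scattered Elements}\label{sec:chain}

Now suppose that, besides a stored set $H$ with $|H|\ge10k$, there is a disjoint nonempty set $T$ of light elements that is not stored. We have a stored element $b$, of weight $v$, such that
\[
w(y)\le v\le w(x)\qquad\text{for all }y\in T,\ x\in H.
\]
A stored subset $A\subseteq T$ with $|A|<k$ has already been sampled. We want a unit sample from $H\cup(T\setminus A)$.

Introduce two symbols $\circ$ and $*$, put $V=4kv$, and define weights on $\Omega=T\cup\{\circ,*\}$ by
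\[
\omega(y)=w(y)\quad(y\in T),\qquad \omega(\circ)=V,\qquad \omega(*)=\Gamma-w(A)-V.
\]
Since $\Gamma\ge10kv$, we have $\omega(*)>0$. Let $\pi$ be the distribution proportional to $\omega$. The set $A\cup\{\circ,*\}$ has total weight $\Gamma$. So it is enough to draw from $\pi$ and, if the result lies in this set, to replace it by $\Pick(H)$. In particular, drawing an element of $A$ again does not force a retry.

Keep an array $y_1,y_2,\dots$ with $8k$ copies of $b$ labelled $\circ$ and two copies of each $a\in A$ labelled $a$. Its length is at most $|H|$. To \emph{relabel} $x_r\in H$, return the label of $y_r$ if $y_r$ exists and $\Thin(y_r,x_r)$ gives heads, and return $*$ otherwise. The procedure $\Split$ relabels the output of $\Pick(H)$. It selects entry $r$ with probability
\[
\frac{w_r}{\Gamma}\cdot\frac{w(y_r)}{2w_r}=\frac{w(y_r)}{2\Gamma}.
\]
Consequently
\begin{equation}\label{eq:split}
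P(\Split=x)=\omega(x)/\Gamma\qquad\text{for all }x\in A\cup\{\circ,*\}.
\end{equation}

Let $q=1/(2k)$. A \emph{cell} is a pair of instances of $\Lambda$ that have both been fed the same random multiset $S$ of elements of $T$, each labelled by itself. The multiplicities $S(y)$ are independent Poisson variables of mean $q$. For $N\ge1$, the \emph{pool} $B_N$ of the cell consists of
\begin{itemize}
\item the records of $S$;
\item two copies of $b$ labelled $\circ$;
\item one copy of $b$ labelled $*$ for each $*$ that precedes the $N$-th $\circ$ in a fresh sequence of calls to $\Split$.
\end{itemize}
The last two kinds of records are fed to both instances as they are generated. Each state $x\in\Omega$ has an \emph{extra record} $e_x$, marked so that it can be recognized. For $x\in T$ it is a copy of $x$. For $x=*$ it is a copy of $b$ labelled $*$. For $x=\circ$ there is none, and we put $w(e_\circ)=0$.

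Define a Markov kernel $K$ on $\Omega$ as follows. From $x\ne*$, draw $N$ with $P(N=j)=2^{-j}$ for $j\ge1$. From $x=*$, let $N$ be the sum of two independent such variables. Using a new cell, move to the label of a unit sample from $B_N+e_x$.

\begin{lemma}\label{lem:stationary}
$\pi K=\pi$.
\end{lemma}
\begin{proof}
Let $F$ be the number of $*$-records in $B_N$ when $x\ne*$. Equivalently, we call $\Split$ repeatedly and stop at each $\circ$ with probability $1/2$. By (\ref{eq:split}), $F$ is geometric:
\[
P(F=f)=\frac{\nu^f}{(1+\nu)^{f+1}},\qquad \nu=\frac{\omega(*)}{V/2}=\frac{q\,\omega(*)}{v}.
\]
When $x=*$, the number of $*$-records in $B_N+e_x$ is distributed as $F+F'+1$, where $F'$ is an independent copy of $F$. Moreover
\[
P(F+F'+1=f)=\frac{f\,\nu^{f-1}}{(1+\nu)^{f+1}}=\frac f\nu\,P(F=f).
\]

Describe $B_N+e_x$ by its multiset $s$ of labels from $T$ and its number $f$ of $*$-records, and let $Q=P(S=s)P(F=f)$. Given $x$, the probability of $(s,f)$ is
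\[
Q\,\frac{s(x)}{q}\ \text{ if }x\in T,\qquad Q\ \text{ if }x=\circ,\qquad Q\,\frac f\nu\ \text{ if }x=*.
\]
The first case uses the ratio of consecutive Poisson probabilities. Multiplying by $\omega(x)$ gives $Q/q$ times $s(x)w(x)$, $2v$ and $fv$, respectively. In each case this last factor is the total weight of the records labelled $x$.

So if $x$ has law $\pi$, then given $(s,f)$ it is distributed as the label of a unit sample from these records. The next state has the same conditional law, and hence also has law $\pi$. \qed
\end{proof}

From every state, $N=2$ has probability $1/4$. We use this to split off a part of $K$ that does not depend on the state. Let $\mu$ be the law of the label of a unit sample from $B_2$. Define a second kernel $\bar K$ by the following step from $x$, which uses one cell.
\begin{enumerate}
\item Draw $N$ as in $K$, together with a fair coin. Redraw both as long as $N=2$ and the coin shows heads.
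\item Complete the input of the first instance to $B_N$, and that of the second to $B_N+e_x$. Let $z_1$ and $z_2$ be their samples.
\item If $N\ne2$, move to the label of $z_2$.
\item If $N=2$ and $x\ne\circ$, stay at $x$ when $z_2$ is the record $e_x$, and also when $z_2$ is labelled $\circ$ and $\Thin(e_x,b)$ gives heads. In all remaining cases move to the label of $z_1$.
\end{enumerate}
The procedure $\Chain$ is given $L$ independent cells, where $P(L=l)=\frac18(\frac78)^{l-1}$ for $l\ge1$. It draws a state from $\mu$ with the first cell and applies $\bar K$ once with each of the others.

\begin{lemma}\label{lem:chain}
For every $t\ge0$,
\begin{equation}\label{eq:mixture}
\pi=\sum_{l=1}^{t}\tfrac18\bigl(\tfrac78\bigr)^{l-1}\mu\bar K^{l-1}+\bigl(\tfrac78\bigr)^t\pi\bar K^t.
\end{equation}
The output of $\Chain$ has law $\pi$, and the expected number of its calls to $\Split$ is at most $40\Gamma/V$.
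\end{lemma}
\begin{proof}
Condition on $N=2$ and on the pool $B_2$. Put $W=w(B_2)+w(e_x)$ and $\theta=w(e_x)/W$. Let $\beta$ be the law of the label of a unit sample from $B_2$, and let $\delta_x$ be the point mass at $x$. The kernel $K$ moves according to $\theta\delta_x+(1-\theta)\beta$. In step 4, the decision to stay has probability
\[
\theta+\frac{2v}{W}\cdot\frac{w(e_x)}{2v}=2\theta
\]
and is independent of $z_1$. So $\bar K$ moves according to $2\theta\delta_x+(1-2\theta)\beta$. The average of this law and $\beta$ is the law under $K$, and the average of $\beta$ over the pool is $\mu$.

The event $N=2$ has probability $1/4$ under $K$ and $1/7$ under $\bar K$, and the two kernels agree conditionally on $N\ne2$. Therefore
\[
K(x,\cdot)=\tfrac18\mu+\tfrac78\bar K(x,\cdot).
\]
Lemma~\ref{lem:stationary} now gives $\pi=\frac18\mu+\frac78\pi\bar K$. Repeated substitution yields (\ref{eq:mixture}), and letting $t\to\infty$ identifies the law of $\Chain$.

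From any state, a step of $\bar K$ has $\E N\le\frac87\cdot4<5$, and the first cell uses $N=2$. By (\ref{eq:split}), each $\circ$ takes $\Gamma/V$ calls in expectation. Finally, $\E L=8$. \qed
\end{proof}

\subsection{One Round}

The ratio $\Gamma/V$ can be arbitrarily large. We therefore precede $\Chain$ by one trial of rejection sampling, which almost always succeeds when the ratio is very large. The trial uses one uniform element $z$ of $T$, independent of everything else.

\begin{algorithm}[H]
\caption{One Round}\label{alg:round}
\begin{enumerate}
\item Repeat: with probability $2k/(2k+|T|)$ go to step 4; otherwise call $\Split$, and go to step 2 if it returns $\circ$.
\item If $z\notin A$ and $\Thin(z,b)$ gives heads, return $z$.
\item Run $\Chain$. If its output lies in $T\setminus A$, return it.
\item Return $\Pick(H)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:round}
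Algorithm~\ref{alg:round} returns a unit sample from $H\cup(T\setminus A)$. Let $\eta=\Gamma/(\Gamma+w(T\setminus A))$ be the probability that the sample lies in $H$. The expected time is
\[
O\bigl(h+\log k+\eta\,(1+|T|/k)\,h\,\kappa(H)\bigr).
\]
\end{lemma}
\begin{proof}
Put $R=2|T|v$ and $\gamma=\Gamma/(\Gamma+R)$. The exits of step 1 to steps 4 and 2 have odds $2k:|T|V/\Gamma$, that is, $\Gamma:R$. Thus each $x\in H$ is returned through a direct jump to step 4 with probability $w(x)/(\Gamma+R)$. Each $y\in T\setminus A$ is returned in step 2 with probability
\[
\frac{R}{\Gamma+R}\cdot\frac1{|T|}\cdot\frac{w(y)}{2v}=\frac{w(y)}{\Gamma+R}.
\]
So the output is a unit sample given that step 3 is not reached. Given that it is reached, the same holds by Lemma~\ref{lem:chain}, because $\Chain$ is independent of steps 1 and 2.

By Wald's identity, step 1 has $\gamma(2k+|T|)/(2k)$ iterations in expectation. Step 3 is reached with probability at most $1-\gamma$, so its expected number of calls to $\Split$ is at most
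\[
40(1-\gamma)\Gamma/V=40\gamma R/V=20\gamma|T|/k.
\]
Step 4 is executed with probability $\eta$. Since $w(T\setminus A)\le R$, we have $\gamma\le\eta$. Hence there are $O(\eta(1+|T|/k))$ expected calls to $\Pick$.

These calls use fresh randomness and the same set $H$, so Lemma~\ref{lem:pick} and Wald's identity bound their total time. The other work takes $O(h)$ expected time per call, plus one call to $\Thin$ and at most two membership tests in $A$. A test takes $O(\log k)$ time with a search tree on stream positions. \qed
\end{proof}

\section{The Precise Reduction and Its Cost}

The reduction prepares the cells for $k$ rounds during the pass and plays the rounds afterwards. It is given as Algorithm~\ref{alg:main}. Only the size of $T$ and a uniform reservoir of it are stored.

\begin{algorithm}[H]
\caption{Scatter Sampling}\label{alg:main}
\emph{Input: a stream $D=p_1,\dots,p_n$ and a unit sampler $\Lambda$}\\
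\emph{Output: a $k$-sample without replacement $X_1,\dots,X_k$}
\begin{enumerate}
\item Draw independent $L_1,\dots,L_k$ distributed as $L$. Create $M=\sum_iL_i$ empty cells and reserve $L_i$ of them for round $i$, in order. Group the cells into banks of $k$, padding the last bank with dummy cells.
\item Insert each arriving element into a heap $H$. Whenever $|H|>11k$, remove a lightest element $y$, count it as a member of $T$, and do the following.
\begin{enumerate}
\item Offer $y$ to a uniform reservoir of size $k$ \cite{vitter}.
\item For each bank, draw a Poisson variable $J$ of mean $1/2$. Then, $J$ times, feed $y$ to a uniformly chosen cell of that bank.
\end{enumerate}
\item Sort $H$, keep a copy $b$ of its lightest element, and set $A=\emptyset$.
\item For $i=1,\dots,k$:
\begin{enumerate}
\item If $T=\emptyset$, let $X_i=\Pick(H)$. Otherwise obtain $X_i$ from Algorithm~\ref{alg:round}, using the cells of round $i$ and a new uniform element of $T$.
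\item If $X_i\in H$, delete it from $H$. Otherwise add it to $A$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Both auxiliary random choices can be made exactly. To draw $J$, propose $j\ge0$ with probability $2^{-j-1}$ and accept if coins of biases $1,\frac12,\dots,\frac1j$ all show heads. The accepted value has probability proportional to $2^{-j}/j!$, and the expected time is $O(1)$.

To draw up to $k$ independent uniform elements of $T$, suppose that $j$ distinct ones have been produced so far. With probability $j/|T|$, repeat a uniformly chosen one of them. Otherwise take a uniformly chosen unused element of the reservoir.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be any unit sampler with space $g$ and time $h$ per operation. Scatter Sampling is a precise one-pass reduction that outputs a $k$-sample without replacement from $D$. For every stream:
\begin{enumerate}
\item The expected total time is $O(nh\log k)$. During the pass, each element takes $O(1)$ expected operations of $\Lambda$ and $O(h+\log k)$ expected time.
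\item The space is $O(kg)$ in expectation, and with probability at least $1-e^{-k/4}$.
\end{enumerate}
If $\Lambda$ is stable, a modified algorithm has the same guarantees and uses $O(kg)$ space in every execution.
\end{theorem}
\begin{proof}
\emph{Correctness.} Weights are only compared, copied and fed to $\Lambda$. Breaking ties by arrival time, the set $T$, the initial set $H$ and the element $b$ are determined by the stream. By Poisson splitting, given $L_1,\dots,L_k$, the multiplicities of all elements of $T$ in all cells are independent Poisson variables of mean $1/(2k)$. So the length $L_i$, the cells and the uniform element of round $i$ have the required laws and are independent of the earlier rounds.

If $T\ne\emptyset$, every round starts with $|H|\ge10k$ and $|A|<k$, and $w(b)$ lies between the weights of $T$ and those of $H$. By Lemma~\ref{lem:round}, each $X_i$ is then a unit sample from the remaining elements, given the past. If $T=\emptyset$, this follows from Lemma~\ref{lem:pick}.

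\emph{Time.} Since $\E M=8k$, the expected number of banks is at most $9$. This gives the bounds for the pass. Steps 1 and 3 take $O(kh+k\log k)$ expected time.

Let $H_i$ be the stored set before round $i$, and let $\eta_i$ be the probability, given the past, that $X_i\in H_i$. On that event $X_i$ is a unit sample from $H_i$, and otherwise $H_{i+1}=H_i$. Lemma~\ref{lem:potential} therefore gives
\[
\E\bigl[\eta_i\Psi_d(H_i)\bigr]\le2+\E\,\Phi_d(H_{i+1})-\E\,\Phi_d(H_i).
\]
The sum over $i$ is at most $2k+11k$. Only $O(\log k)$ powers of two contribute to $\kappa$, so
\[
\sum_{i=1}^k\E\bigl[\eta_i\kappa(H_i)\bigr]=O(k\log k).
\]
By Lemma~\ref{lem:round}, or Lemma~\ref{lem:pick} when $T=\emptyset$, step 4 takes expected time
\[
O\bigl(k(h+\log k)+(1+n/k)\,h\,k\log k\bigr)=O(nh\log k).
\]

\emph{Space.} We keep $2M+O(1)$ instances and $O(k+M)$ further registers. We have $\E M=8k$, and a Chernoff bound gives
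\[
P(M>16k)=P\bigl(\mathrm{Bin}(16k,\tfrac18)<k\bigr)\le e^{-k/4}.
\]

\emph{Stable samplers.} We create only the first $\min\{M,16k\}$ cells. If $M>16k$, which is known before the pass, we also run two independent copies of Cascade Sampling on $D$, with outputs $\sigma$ and $\sigma'$. The space is now always $O(kg)$. The added expected number of operations per element is $O(ke^{-k/4})=O(1)$. For the analysis, regard $\sigma$ and $\sigma'$ as always defined and independent of everything else.

Assume $T\neq\emptyset$, since otherwise no cell is used. Let $M_i=L_1+\dots+L_i$. Rounds with $M_i\le16k$ are unchanged. In the round with $M_{i-1}\le16k<M_i$, only $t=16k-M_{i-1}$ cells are available. There we start $\Chain$ from a state of law $\pi$ and apply $\bar K$ exactly $t$ times. To get this state, take the first element of $\sigma$ that has not been output. It exists because $i\le k$, and by the description with exponential clocks it is a unit sample from $H\cup(T\setminus A)$. Keep it if it lies in $T$, and relabel it if it lies in $H$. By (\ref{eq:split}), the result has law $\pi$. After this round, we complete the sample with the first elements of $\sigma'$ that have not been output.

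To check the law, condition on $L_1,\dots,L_{i-1}$ and $X_1,\dots,X_{i-1}$. Suppose first that $M_{i-1}\le16k$, and let $t=16k-M_{i-1}$. The modified $\Chain$ has law $\mu\bar K^{l-1}$ if $L_i=l\le t$, and law $\pi\bar K^t$ if $L_i>t$. By (\ref{eq:mixture}), the mixture over $L_i$ is $\pi$. At most $L_i$ cells are used, so both claims of Lemma~\ref{lem:round} still hold. If instead $M_{i-1}>16k$, then $X_i$ is the next element of $\sigma'$ that has not been output. It is a unit sample from the remaining elements, again by the description with clocks. Scanning $\sigma$ and $\sigma'$ takes $O(k\log k)$ time in total. The potential argument applies to the rounds with $M_{i-1}\le16k$, with $H$ regarded as unchanged afterwards. \qed
\end{proof}

\section{Lower Bounds}

In this section $\Lambda$ is WR2, so the bounds also cover reductions that need a stable sampler. We count only feeds. Memory, comparisons, fair bits and all computation that does not involve weights are free, and the reduction learns whether each feed is accepted. Unless stated otherwise, it may store the whole input. A \emph{run} is a finite sequence of fair bits and feed outcomes that has positive probability and ends with an output.

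Divide the elements into \emph{light} and \emph{heavy} ones. Fix the light weights, and give every heavy element the same weight $\rho$, larger than all of them. Call a feed an \emph{upset} if either
\begin{itemize}
\item a light record is accepted by an instance that has been fed a heavy one, or
\item the first heavy record fed to an instance is rejected.
\end{itemize}

\begin{lemma}\label{lem:upset}
If an output $\sigma$ of a precise reduction has probability $O(\rho^{-j})$ as $\rho\to\infty$, then every run with output $\sigma$ contains at least $j$ upsets. If all light weights are $1$, the expected number of feeds is at least $\rho$ times the expected number of upsets.
\end{lemma}
\begin{proof}
The answers to comparisons do not depend on $\rho$. So the runs, and their outputs, are the same for all admissible $\rho$. The probability of a run is a product with one factor for each bit and each feed. As $\rho\to\infty$, the factor of an upset is $\Theta(1/\rho)$, and every other factor has a positive limit. A run with $u$ upsets thus has probability $\Theta(\rho^{-u})$. This cannot exceed the probability of its output, so $u\ge j$.

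For the second claim, a light record fed after a heavy one is accepted with conditional probability at most $1/\rho$. The first heavy record, if it follows $a$ light ones, is rejected with conditional probability at most $a/\rho$. We charge this amount to those $a$ feeds. Each feed is charged at most $1/\rho$, and the claim follows by taking expectations. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $24\le k\le n$. Every precise reduction for $k$-sampling without replacement makes at least $\frac1{32}\,n\ln\lfloor k/3\rfloor$ feeds in expectation on some stream of length $n$.
\end{theorem}
\begin{proof}
Take $d=\lfloor k/3\rfloor\ge8$ heavy elements of weight $\rho=n\ln d/(2k)>1$, and $n-d$ light elements of weight $1$. Describe the law of the output by exponential clocks. The $d$-th light clock rings at expected time at most $d/(n-2d)\le k/n$. So it rings by time $2k/n$ with probability at least $1/2$. Each heavy clock rings after time $2k/n$ with probability $e^{-2k\rho/n}=1/d$. So, independently of the light clocks, some heavy clock does this with probability at least $1-1/e>1/2$.

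Hence, with probability at least $1/4$, there are $d$ light elements drawn while a heavy element is still available. They lie within the first $2d\le k$ positions. Any such output has probability $O(\rho^{-d})$ as the heavy weight tends to infinity. By Lemma~\ref{lem:upset}, the expected number of upsets is at least $d/4$, and the expected number of feeds is at least $\rho d/4$. Since $d\ge k/4$, this is at least $n\ln d/32$. \qed
\end{proof}

\begin{theorem}\label{thm:variants}
The following hold for precise reductions.
\begin{enumerate}
\item If a $k$-sample without replacement of $p_1,\dots,p_t$ is reported after every arrival $t\ge k$, then on some stream every arrival $t\ge5k$ costs at least $k/2$ expected feeds.
\item If a $k$-sample without replacement is always produced with at most $C$ feeds on streams of length $n$, then $C\ge k(n-k)/2$.
\item Producing $k$ independent unit samples takes at least $nk/3$ expected feeds on some stream of length $n$.
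\end{enumerate}
\end{theorem}
\begin{proof}
1. Take strictly increasing weights in $[1,2]$. For $t\ge5k$, the sample at time $t$ contains $p_t$ with probability at most $2k/(t-k+1)\le1/2$. Apply Lemma~\ref{lem:upset} to the first $t$ elements, with $p_t$ as the only heavy one. A sample that omits $p_t$ has probability $O(\rho^{-k})$, so its run has at least $k$ upsets. All of them occur after $p_t$ arrives.

2. Answer all comparisons as if the weights were strictly increasing. This gives an algorithm that compares nothing, and whose set of runs does not depend on the weights. Up to renaming instances and labels, there are finitely many sequences of at most $C$ feeds and outcomes. The probability of each output is therefore a rational function of the weights. It agrees with the required rational function on the open set of increasing weights, and hence for all positive weights. So the new algorithm is itself a precise reduction.

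Apply Lemma~\ref{lem:upset} to it once for each element $p$, with $p$ as the only heavy element. Every run omits $n-k$ elements, and has at least $k$ upsets with respect to each of them. Now execute the algorithm with all weights equal. The $t$-th feed to an instance is accepted with probability $1/t$, and is then an upset for at most $t-1$ choices of $p$. If rejected, it is an upset for at most one choice. Taking expectations gives $k(n-k)\le2C$.

3. Take one heavy element of weight $\rho=n$ and $n-1$ elements of weight $1$. An output with $j$ light entries has probability $O(\rho^{-j})$ as $\rho\to\infty$. At $\rho=n$ the expected number of light entries is $k(n-1)/(2n-1)\ge k/3$. Lemma~\ref{lem:upset} gives the bound. \qed
\end{proof}

\subsection{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} settle the expected total time of a precise reduction up to a constant factor. We have not optimized the constants, and for small $k$ Cascade Sampling is likely to be faster in practice.

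Scatter Sampling may do most of its work after the pass. By Theorem~\ref{thm:lower}, this is unavoidable for large $k$ when the pass makes $O(1)$ feeds per element. It would be interesting to know how far the final phase can be shortened by spending more on each element. We also leave open whether $O(kg)$ space can be guaranteed in every execution, within the same time bound, when $\Lambda$ is not stable. Finally, the extensions to sliding windows and to deletions proposed in \cite{bov} can now be asked with $O(n\log k)$ as the target.

\end{document}
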